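# Ambient versus Riemannian Gradient Oracles for Nonconvex Finite Sums on Stiefel Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive gradient estimators on the Stiefel manifold $\mathrm{St}(n,r)$ can be built from Riemannian gradients or, as in the RGR-SPIDER method of Yuan, Sun and Yuan, from Euclidean gradients. We show that this choice can change the dimension-free complexity. Consider an average of $N$ functions that are $L$-smooth, with initial gap $\Delta$. Suppose that, in a spectral-norm sense, the full gradient is bounded by $G\ge L$ and the component gradients by $H\ge G$. For small $\varepsilon$ and large dimension, every algorithm that sees only values and Riemannian gradients, and whose random seed takes a dimension-independent finite number of values, needs
$$\Omega\big(\min\{\sqrt N H,\;N^{3/4}\sqrt{LH},\;N\sqrt{LG}\}\,\Delta\varepsilon^{-2}\big)$$
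queries to find an $\varepsilon$-critical point. We match this bound up to a factor $\log(2N)$. For $L=G=\Delta=1$ and $H\ge\sqrt N$, it equals $\Omega(N\varepsilon^{-2})$, whereas RGR-SPIDER with the polar retraction needs $O(N+\sqrt N\varepsilon^{-2})$ queries. The restriction on randomness cannot be dropped. When $n>2r$, random probes recover enough of the normal component to give $O(\sqrt NL\Delta\varepsilon^{-2})$ queries as $\varepsilon\to0$.

## 1 Introduction

Orthonormality constraints appear in principal component analysis (PCA), matrix completion and the training of neural networks. Many of these tasks have the form
$$\min_{X\in\mathcal M} f(X)=\frac1N\sum_{i=1}^N f_i(X),\qquad \mathcal M=\mathrm{St}(n,r)=\{X\in\mathbb R^{n\times r}:X^\top X=I\}.$$

Yuan, Sun and Yuan [1] propose RGR-SPIDER, which runs a gradient recursion in the ambient space and only then passes to a tangent direction. It beats tangent-space recursions in their experiments, although their complexity table gives the same order for both approaches. We ask whether its guarantee can be obtained from Riemannian gradients alone, by any choice of transport, retraction or update rule.

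• **Recursive Gradient Estimation.** SARAH and SPIDER [2,3] lead to the finite-sum rate $O(N+\sqrt N\varepsilon^{-2})$. Their Riemannian relatives, such as R-SPIDER [4] and RSRM [5], transport Riemannian gradients. Ambient estimators are used in [1,6] and in the proximal SPIDER method of Xu, Jin and Yang [7], which needs no gradient bound. Riemannian smoothness constants, by contrast, contain the size of the Euclidean gradient [8]. We know of no earlier result that decides whether this dependence is unavoidable.

• **Lower Bounds.** Our argument builds on zero-chains and resisting oracles [9], on links hidden in rare components [3,11], and on quadratic paths joined by nonconvex gates, as in [13]. The closest result is due to Zhou and Gu [10]. For Euclidean linear-span methods, they obtain the factor $\min\{\sqrt NH,N^{3/4}\sqrt{LH}\}$ when $H$ is a *smoothness* constant and $L$ a weak-convexity constant. When every component is $L$-smooth, as here, the Euclidean complexity is $\Theta(N+\sqrt NL\Delta\varepsilon^{-2})$ [12]. Any larger bound must therefore come from the curvature of the constraint.

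• **Acceleration.** Our matching method combines relative-error proximal steps [15], negative-curvature certificates [14], restarts with averaging [17], and tangent-space pullbacks [18]. The exponent $3/4$ for sums of nonconvex functions also appears in [16].

• **Contributions.** **(i)** We prove the lower bound in the abstract (Theorem 1). It also holds, in polynomial dimension and with arbitrary randomness, for a class containing the standard transport-based methods. **(ii)** We show that RGR-SPIDER with the polar retraction has its stated order with a constant independent of $N,n,r,H$ (Theorem 2). This gives a separation by a factor $\sqrt N$. **(iii)** For small $\varepsilon$, we match the lower bound up to a constant in two regimes and up to $\log(2N)$ in the third (Theorem 3). **(iv)** For $n>2r$, we beat the lower bound with dimension-dependent randomness (Theorem 4).

| Gradients available | Algorithms | Coefficient of $\Delta\varepsilon^{-2}$ as $\varepsilon\to0$ |
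|---|---|---|
| Euclidean | proximal SPIDER [7] | $O(\sqrt NL)$ |
| Riemannian | SPIDER recursion ([4], Lemma 4) | $O(\sqrt NH)$ |
| Riemannian | best finite-seed method **[this paper]** | $\tilde\Theta(\min\{\sqrt NH,N^{3/4}\sqrt{LH},N\sqrt{LG}\})$ |
| Riemannian | random probes, $n>2r$ **[this paper]** | $O(\sqrt NL)$ |

*Table 1. Dimension-free bounds under Assumptions 1 and 2. The tilde hides at most $\log(2N)$.*

## 2 Oracles and Algorithm Classes

Throughout, $\|\cdot\|$ is the Frobenius or Euclidean norm and $\|\cdot\|_2$ is the spectral norm. The letters $c,C$ denote positive absolute constants. As in [1], $\operatorname{grad}f(X)=\nabla f(X)-X\nabla f(X)^\top X$.

• **Oracles.** A query is a pair $(i,X)$ with $X\in\mathcal M$. The *ambient oracle* returns $f_i(X)$ and $\nabla f_i(X)$. The *tangent oracle* returns $f_i(X)$ and $\operatorname{grad}f_i(X)$.

An algorithm is a rule defined on all histories. It knows the problem parameters and a starting point $X_0$, and may query or output any point of $\mathcal M$. It *succeeds* if its output satisfies $\|\operatorname{grad}f\|\le\varepsilon$ with probability at least $2/3$.

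• **Finite-Seed Algorithms.** Such an algorithm is deterministic given a random seed with at most $R$ possible values. The number $R$ may depend on every parameter except $n$ and $r$. This includes every method that only samples indices and has a dimension-free budget, whatever its retraction, transport or memory.

• **Column-Respecting Algorithms.** Such an algorithm may use arbitrary randomness. Its queries and output must agree with $X_0$ in every column that has been zero in all gradients returned so far.

A tangent vector at $X$ whose $j$th column is zero has all its columns orthogonal to $Xe_j$. Hence the polar and QR retractions preserve $Xe_j$, and transport by projection preserves the zero column. With these operations, R-SVRG, R-SPIDER, R-PAGE and RSRM are column-respecting for all stepsizes and batch sizes.

## 3 The Proposed Instance and Methods

### 3.1 Geometric Preliminaries

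The tangent projection is $P_X(A)=A-X\operatorname{sym}(X^\top A)$. Since $\operatorname{grad}f=(I+XX^\top)P_X\nabla f$, the two tangent fields determine each other, and
$$\|P_X\nabla f\|\le\|\operatorname{grad}f\|\le2\|P_X\nabla f\|.$$
We use the polar retraction $\operatorname{Retr}_X(V)=(X+V)(I+V^\top V)^{-1/2}$.

For a family $A_1,\dots,A_N$, define the norm
$$\operatorname{rms}(A_i)=\max\Big\{\Big\|\tfrac1N\textstyle\sum_iA_i^\top A_i\Big\|_2,\ \Big\|\tfrac1N\textstyle\sum_iA_iA_i^\top\Big\|_2\Big\}^{1/2}.$$
It lies between $\|\frac1N\sum_iA_i\|_2$ and $\max_i\|A_i\|_2$.

Given fields $g_i$ with mean $g$, the SPIDER estimator is $M_t=g(X_t)$ at a *refresh*. Otherwise,
$$M_t=M_{t-1}+\tfrac1b\textstyle\sum_{i\in\xi_t}\big(g_i(X_t)-g_i(X_{t-1})\big),$$
where $\xi_t$ is a uniform batch of size $b$. Unless stated otherwise, $b=q=\lceil\sqrt N\rceil$ and refreshes occur at multiples of $q$.

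RGR-SPIDER [1] takes $g_i=\nabla f_i$ and sets
$$Q_t=M_t-X_tM_t^\top X_t,\quad \eta_t=\Big(\bar\eta^{-2}+\sum_{s<t}\|Q_s\|^2\Big)^{-1/2},\quad X_{t+1}=\operatorname{Retr}_{X_t}(-\eta_tQ_t).$$

### 3.2 The Hard Instance

For matrices $Y,\Phi$ with orthonormal columns and a symmetric matrix $S$,
$$\tfrac12\langle Y-\Phi,(Y-\Phi)S\rangle=\operatorname{tr}S-\langle\Phi S,Y\rangle.\tag{1}$$
Thus an arbitrarily stiff quadratic agrees on the manifold with an affine function of $Y$, which uses none of the smoothness budget. The ambient oracle reveals $S$ at once. The tangent oracle reveals only its action on columns that have moved.

**The chain.** Fix integers $K,\ell\ge1$ and put $m=K(\ell+1)$. Index the columns of $D\in\mathbb R^{n\times m}$ either as $d_1,\dots,d_m$ or, lexicographically, as $d_{k,v}$ with $1\le k\le K$ and $0\le v\le\ell$. Let $S$ be block diagonal, with $K$ copies of the form
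$$y^\top S^\circ y=\sum_{v=0}^\ell y_v^2+\ell\sum_{v=1}^\ell(\omega_vy_v-\omega_{v-1}y_{v-1})^2,$$
where $\omega_0=\omega_\ell=1$ and $\omega_v=\sqrt\ell$ otherwise.

Call $p$ an *edge* if columns $p$ and $p+1$ lie in the same block. Each of the $K\ell$ edges has a label $\iota_p\in\{1,\dots,N\}$. The symmetric tridiagonal matrix $S_i$ has the diagonal of $S$. Its $(p,p+1)$ entry is $NS_{p,p+1}$ if $p$ is an edge with $\iota_p=i$, and zero otherwise. The $S_i$ average to $S$.

Fix orthonormal vectors $a_1,\dots,a_K\in\mathbb R^n$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, with $|\chi'|\le2$. Define
$$x_k=\langle a_k,d_{k,0}\rangle,\qquad\theta_0=0,\qquad\theta_k=\chi\big(100\langle a_k,d_{k,\ell}\rangle\big)\,\chi\big(10^{-6}\|d_{k,\ell}\|^2\big),$$
$$\Psi(D)=\sum_{k=1}^K\big[\theta_{k-1}(1+\sin x_k)-x_k\big],\qquad F_i(D)=\tfrac12\langle D,DS_i\rangle+\Psi(D).$$
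Let $F$ be the mean of the $F_i$.

**The embedding.** Take $\mu>0$, $0<\lambda\le10^{-8}$, and $U=[u_1,\dots,u_m]\in\mathrm{St}(r,m)$. Take also a frame $\Phi(X)=[\phi_1(X),\dots,\phi_m(X)]$ whose columns are orthonormal and orthogonal to all $a_k$. Put $Y=XU$, $D(X)=(Y-\Phi(X))/\lambda$, and
$$f_i(X)=\mu\big[\operatorname{tr}S_i-\langle\Phi(X)S_i,Y\rangle+\lambda^2\Psi(D(X))\big].\tag{2}$$
By (1), $f_i=\mu\lambda^2F_i(D)$ on $\mathcal M$. We use two frames.

- The *fixed frame* has $u_j=e_j$ and $\phi_j\equiv X_0e_j$, with $X_0^\top a_k=0$. It requires $r\ge m$ and $n\ge r+K$.
- The *moving frame* is built from nested subspaces $X_0\in\mathcal V_1\subseteq\dots\subseteq\mathcal V_m\subseteq\mathbb R^{n\times r}$ of dimension at most $\nu$. With $\Pi_j$ the orthogonal projection onto $\mathcal V_j$, set
$$\phi_j(X)=\frac{2y+(1-\|y\|^2)z_j}{1+\|y\|^2},\qquad y=(\Pi_jX)u_j.\tag{3}$$
The unit vectors $u_j,z_j$ are chosen in Lemma 3.

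If $X\in\mathcal M\cap\mathcal V_j$, then $\|y\|=1$ in (3), so $d_j(X)=0$. Column $j$ therefore looks unmoved at every such point, however far it is from $X_0$.

### 3.3 Projected SPIDER with Offsets

For known matrices $B_i$, the field $g_i(X)=B_i+P_X(\nabla f_i(X)-B_i)$ costs one tangent query. We apply SPIDER to these fields and, following [7], update
$$X_{t+1}\in\arg\min_{Y\in\mathcal M}\ \langle M_t,Y-X_t\rangle+2\Lambda\|Y-X_t\|^2.\tag{4}$$
An additional refresh is made whenever the offsets change.

When $n>2r$, offsets can be obtained by a *random probe* at $X$. Draw $V\in\mathcal M$ uniformly subject to $X^\top V=0$. With $\alpha=r^{-1/2}$, put
$$X_\pm=X\cos\alpha\pm V\sin\alpha,\qquad V_\pm=V\cos\alpha\mp X\sin\alpha,$$
$$B_i=(I-XX^\top)\operatorname{grad}f_i(X)+X\,\frac{V_-^\top\operatorname{grad}f_i(X_-)-V_+^\top\operatorname{grad}f_i(X_+)}{2\sin\alpha}.\tag{5}$$

### 3.4 An Inertial Proximal Method

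This method is used when $\Gamma:=\min\{G,H/\sqrt N\}\ge L$. It works in episodes on the pullback $\hat f=f\circ\operatorname{Retr}_X$. With $L_1$ and $\rho$ from Lemma 5, set
$$J=\lceil\sqrt{\Gamma/L}\rceil,\quad\kappa=200J^2L_1,\quad G_1=G+L_1+\kappa,\quad\beta=\varepsilon/(820JL_1).$$
Call a pair $(V,V')$ *bad* if
$$\hat f(V')<\hat f(V)+\langle\nabla\hat f(V),V'-V\rangle-\tfrac32L_1\|V'-V\|^2.$$
*Moving to* $V$ ends the episode and starts another at $\operatorname{Retr}_X(V)$.

**(S1)** If $\|\nabla\hat f(0)\|>G_1\varepsilon/L$, move a distance $\varepsilon/L$ along $-\nabla\hat f(0)$. Otherwise set $V_0=v_0=0$ and perform (S2)–(S3) for $k=0,\dots,J-1$.

**(S2)** Put $Z=V_k+v_k$. Use Lemma 6 to find a bad pair, or a point $V=V_{k+1}$ with
$$\|\nabla\hat f(V)+\kappa(V-Z)\|\le\tfrac\kappa2\|V-Z\|.\tag{6}$$
In the latter case set $v_{k+1}=v_k-\nabla\hat f(V_{k+1})/\kappa$, and test whether $(V_{k+1},V_k)$ is bad.

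**(S3)** If a bad pair with difference $d$ was found, move to the better of $\pm\rho d/\|d\|$. Otherwise, if $\|v_{k+1}\|>\beta$, move to $V_{k+1}$.

**(S4)** If no move occurred, output $\operatorname{Retr}_X(\frac1J\sum_{k=1}^JV_k)$.

## 4 Complexity Analysis

### 4.1 Assumptions

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz on $\mathcal B=\{X:\|X\|_2\le1\}$, and $f(X_0)-\min_{\mathcal M}f\le\Delta$.

**Assumption 2.** On $\mathcal M$, $\|\nabla f\|_2\le G$ and $\operatorname{rms}(\nabla f_i)\le H$. Here $L\le G\le H$, and $H=\infty$ is allowed.

With $\Gamma=\min\{G,H/\sqrt N\}$ and $L_0=\min\{L,\Gamma\}$, write
$$\mathcal C=\min\{\sqrt NH,\ N^{3/4}\sqrt{LH},\ N\sqrt{LG}\}=N\sqrt{L_0\Gamma}.$$

**Remark 1.** **(i)** The spectral norm suits dimension-free statements. For a PCA objective $-\frac12\operatorname{tr}(X^\top AX)$, the gradient has spectral norm at most $L=\|A\|_2$, while its Frobenius norm can be $L\sqrt r$. **(ii)** Requiring smoothness on all of $\mathbb R^{n\times r}$ changes only constants. A function with $L$-Lipschitz gradient on a convex set extends to one with $2L$-Lipschitz gradient [20].

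### 4.2 Analysis of the Hard Instance

The analysis has three stages. We show that columns are revealed one at a time, that no point with an unmoved last column is nearly critical, and that the embedding satisfies the assumptions.

**Lemma 1 (Chain properties, proof in B.1).**

(a) $S\succeq I$, $\|S\|_2\le5\ell^2$, $\operatorname{rms}(S_i)\le5\sqrt N\ell^2$, and $\|S_i\|_2\le5N\ell^2$.

(b) $\|\nabla\Psi\|\le C\sqrt m$, $\nabla\Psi$ is $C$-Lipschitz, and $F(0)-\inf F\le2K$.

(c) Suppose $d_j=0$ for all $j>p$. Then the columns of $\nabla F_i(D)$ beyond $p+1$ vanish. Column $p+1$ also vanishes if $p$ is an edge and $\iota_p\ne i$.

**Lemma 2 (No early critical points, proof in B.2).** Let $Y,\Phi\in\mathrm{St}(n,m)$ with $\Phi^\top a_k=0$ for all $k$, and let $D=(Y-\Phi)/\lambda$. If $d_m=0$, then $\|(I-YY^\top)\nabla F(D)\|\ge1/50$.

**Lemma 3 (Embedding, proof in B.3).** Let $r\ge C(\nu N\ell^2m/\lambda)^2$. The vectors $u_j,z_j$ in (3) can be chosen successively, using only $\mathcal V_1,\dots,\mathcal V_j$, so that $\Phi$ is a frame and the following hold for all labels.

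(a) Each $f_i$ is $C_0\mu$-smooth on $\mathcal B$, for an absolute constant $C_0\ge6$. The initial gap is at most $2K\mu\lambda^2$.

(b) On $\mathcal M$, $\|\nabla f\|_2\le6\ell^2\mu$ and $\operatorname{rms}(\nabla f_i)\le6\sqrt N\ell^2\mu$.

(c) If $X\in\mathcal M$ and $d_m(X)=0$, then $\|\operatorname{grad}f(X)\|\ge\mu\lambda/100$.

Parts (a)–(c) also hold for the fixed frame, whenever $r\ge m$ and $n\ge r+K$.

**Theorem 1 (Lower bound, proof in B.4).** Let $\varepsilon\le c\min\{L_0,\sqrt{L_0\Delta}\}$. Consider an algorithm making at most $c\,\mathcal C\Delta\varepsilon^{-2}$ tangent queries. Suppose that either

(a) it is finite-seed and $n\ge r\ge r_0$, where $r_0$ is a fixed polynomial in $R,N,G/\varepsilon,\Delta/\varepsilon$; or

(b) it is column-respecting and $\min\{r,n-r\}\ge\mathcal C\Delta/(N\varepsilon^2)$.

Then, on some instance satisfying Assumptions 1 and 2, its output has $\|\operatorname{grad}f\|\ge3\varepsilon$ with probability at least $1/2$. In particular, the algorithm does not succeed, and its output is not $\varepsilon$-critical in expectation.

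### 4.3 Analysis of RGR-SPIDER

The constant in the proof of [1, Theorem 1] contains $q\hat\eta^{\,q-1}$, where $\hat\eta>1$ grows with $q$ and $r$. For $q=\lceil\sqrt N\rceil$, this is at least exponential in $\sqrt N$. The comparison with Theorem 1 needs a sharper bound.

**Theorem 2 (Ambient upper bound, proof in B.5).** Under Assumptions 1 and 2, RGR-SPIDER with the polar retraction and $b=q=\lceil\sqrt N\rceil$ satisfies
$$\frac1T\sum_{t<T}\mathbb E\|\operatorname{grad}f(X_t)\|\le\frac{C_*}{\sqrt T},$$
where $C_*$ depends only on $L,G,\Delta,\bar\eta$. It therefore succeeds with $O(N+C_*^2\sqrt N\varepsilon^{-2})$ ambient queries.

**Remark 2.** **(i)** Take $L=G=\Delta=\bar\eta=1$, $H\ge\sqrt N$ and $\varepsilon\le c$. RGR-SPIDER needs $O(N+\sqrt N\varepsilon^{-2})$ queries. Every method covered by Theorem 1 needs $\Omega(N\varepsilon^{-2})$, which is the cost of full-batch gradient descent.

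**(ii)** The hard instance has finite Frobenius gradient norms on $\mathcal M$, but they grow as $\varepsilon\to0$. We claim no separation when the Frobenius bound $C_f$ of [1] is held fixed.

**(iii)** The dimension in Theorem 1(a) is exponential in the number of random bits. Part (b) avoids this for the standard methods.

### 4.4 Analysis of the Tangent Methods

**Lemma 4 (Projected recursion, proof in B.6).** Under Assumption 1, suppose the current offsets always satisfy $\operatorname{rms}(\nabla f_i(X_t)-B_i)\le\sigma$. With $\Lambda=L+2\sigma$, the iterates (4) satisfy
$$\mathbb E\sum_{t<T}\|X_{t+1}-X_t\|^2\le2\Delta/\Lambda,\qquad\mathbb E\sum_{t=1}^T\|\operatorname{grad}f(X_t)\|^2\le288\Lambda\Delta.$$

**Lemma 5 (Pullbacks, proof in B.7).** Under Assumptions 1 and 2, there are absolute constants $c_1>0$ and $C_1\ge1$ with the following properties. Put $\rho=c_1L/G$ and $L_1=C_1L$. On the tangent ball $\|V\|\le\rho$:

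(a) $\nabla\hat f(V)=\mathcal AV+e(V)$, where $\mathcal A$ is self-adjoint with norm at most $G$, and $e$ is $L_1$-Lipschitz;

(b) $\frac1N\sum_i\|\nabla\hat f_i(V)-\nabla\hat f_i(V')\|^2\le C_1^2H^2\|V-V'\|^2$;

(c) $\|\operatorname{grad}f(\operatorname{Retr}_XV)\|\le4\|\nabla\hat f(V)\|$.

**Lemma 6 (Inner solver, proof in B.8).** In the setting of Section 3.4, suppose the ball of radius $72\|\nabla\hat f(Z)\|/\kappa$ about $Z$ lies in $\{\|V\|\le\rho\}$. One can find, in that ball, a bad pair or a point satisfying (6), using $O(N\log(2G/\Gamma))$ tangent queries in expectation.

**Theorem 3 (Matching upper bound, proof in B.9).** Suppose Assumptions 1 and 2 hold and $\varepsilon\le c\min\{L^3/G^2,\sqrt{L_0\Delta}\}$. A finite-seed algorithm succeeds, in every dimension, with
$$O\big(\mathcal C\Delta\varepsilon^{-2}\log(2N)\big)$$
tangent queries. The logarithm can be omitted unless $\sqrt NL<H<\sqrt NG$.

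**Lemma 7 (Random probe, proof in B.10).** Under Assumption 1 and $n>2r$, the matrix (5) satisfies $\|B_i-\nabla f_i(X)\|_2\le41L$ with probability at least $3/4$.

**Theorem 4 (Unrestricted randomness, proof in B.11).** Suppose Assumption 1 holds, $n>2r$ and $\varepsilon^2\le L\Delta$. A randomized algorithm succeeds with
$$O\Big(\sqrt NL\Delta\varepsilon^{-2}+N(1+\Delta/\varepsilon)\log(2NL\Delta\varepsilon^{-2})\Big)$$
tangent queries. No gradient bound is required.

**Remark 3.** Even for $N=1$, the finite-seed complexity is $\Theta(\sqrt{LG}\,\Delta\varepsilon^{-2})$ as $\varepsilon\to0$, while Theorem 4 gives $O(L\Delta\varepsilon^{-2})$ for $n>2r$. So the usual passage from zero-chain bounds to all randomized algorithms [9,11] fails for the tangent oracle.

## 5 Conclusion

Under spectral gradient bounds, the ambient recursion of [1] has an information advantage. Finite-seed tangent methods can lose a factor $\sqrt N$ against it, and for small $\varepsilon$ their dimension-free complexity is $\mathcal C\Delta\varepsilon^{-2}$ up to $\log(2N)$. Random probing removes this loss as $\varepsilon\to0$ when $n>2r$. We leave open the remaining logarithm, probing for $n\le2r$, and the online setting.

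## Appendix

Appendix A collects standard facts. Appendix B proves the results of Section 4.

## A Relevant Lemmas

**Lemma A.1 (SPIDER variance [2,3]).** Let $e_t=M_t-g(X_t)$. Away from a refresh, and conditionally on the past,
$$\mathbb E_t\|e_t\|^2\le\|e_{t-1}\|^2+\frac1{bN}\sum_i\|g_i(X_t)-g_i(X_{t-1})\|^2.$$

**Lemma A.2 ([19, Theorem 5.17]).** If $\varphi$ is $L$-Lipschitz on $\mathrm{SO}(d)$ in the Frobenius norm, then under Haar measure
$$\mathbb P(\varphi\ge\mathbb E\varphi+s)\le e^{-(d-2)s^2/(24L^2)}.$$

**Lemma A.3.** For tangent $V$, $\|\operatorname{Retr}_X(V)-X\|\le\|V\|$. Under Assumptions 1 and 2,
$$f(\operatorname{Retr}_XV)\le f(X)+\langle\nabla f(X),V\rangle+G\|V\|^2.$$

*Proof.* Since $X^\top V$ is skew,
$$\|\operatorname{Retr}_X(V)-X\|^2=2\operatorname{tr}\big(I-(I+V^\top V)^{-1/2}\big)\le\|V\|^2.$$
The remainder $\operatorname{Retr}_X(V)-X-V=\operatorname{Retr}_X(V)(I-(I+V^\top V)^{1/2})$ has nuclear norm at most $\|V\|^2/2$. Smoothness and spectral–nuclear duality give the claim with constant $(L+G)/2\le G$. ∎

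## B Proofs for Section 4

### B.1 Proof of Lemma 1

(a) Clearly $S\succeq I$. Its diagonal entries are at most $3\ell^2$, and its off-diagonal entries lie in $[-\ell^2,0]$. Row sums bound $\|S\|_2$ and $\|S_i\|_2$. The off-diagonal part $O_i$ of $S_i$ has at most two entries per row, so
$$\|O_iy\|^2\le2N^2\ell^4\sum_{p:\iota_p=i}(y_p^2+y_{p+1}^2).$$
Averaging gives $\operatorname{rms}(O_i)\le2\sqrt N\ell^2$.

(b) Differentiation gives
$$\nabla\Psi(D)=\sum_ka_k\zeta_k^\top+D\Xi.\tag{7}$$
The vector $\zeta_k$ has at most two nonzero entries:
$$(\zeta_k)_{k,0}=\theta_{k-1}\cos x_k-1\in[-2,0],\qquad(\zeta_k)_{k,\ell}\in[-400,0].$$
The matrix $\Xi$ is diagonal, with $\|\Xi\|_2\le8\cdot10^{-6}$. It is supported on those indices $(k,\ell)$ for which $\|d_{k,\ell}\|\le10^3$. This bounds $\|\nabla\Psi\|$.

The summands of $\Psi$ involve disjoint sets of columns and have uniformly bounded Hessians. Finally, $F(0)=K-1$ and $F\ge\sum_k(x_k^2/2-x_k)\ge-K/2$.

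(c) The claim for $DS_i$ follows from the definition of $S_i$. A column $(k,\ell)>p$ of $\nabla\Psi$ vanishes because $d_{k,\ell}=0$ and $\chi'(0)=0$. A column $(k,0)>p+1$ vanishes because $\theta_{k-1}=1$ and $x_k=0$. If $p$ is an edge, then $p+1$ is not of the form $(k,0)$. ∎

### B.2 Proof of Lemma 2

Let $E=(I-YY^\top)\nabla F(D)$. We may assume $\|E\|\le1$. Since $\theta_K=1$, there is a least $k\ge1$ with $\theta_k>0$. For this $k$,
$$\theta_{k-1}=0,\qquad\langle a_k,d_{k,\ell}\rangle<0.01,\qquad\|d_{k,\ell}\|<10^3.$$

*Step 1: $a_k$ is almost orthogonal to $Y$.* By (7), the matrix
$$Z=\Phi(S+\Xi)-\lambda\sum_ja_j\zeta_j^\top+\lambda E$$
satisfies $(I-YY^\top)Z=0$. The $a_j$ are orthonormal and the $\zeta_j$ have disjoint supports, so $\|Z-\Phi(S+\Xi)\|_2\le402\lambda$. Hence $\sigma_{\min}(Z)\ge0.9$ and $\|Z^\top a_k\|\le402\lambda$.

The square matrix $Y^\top Z$ has the same singular values as $Z$, and $Z^\top a_k=(Y^\top Z)^\top Y^\top a_k$. Thus $\|Y^\top a_k\|\le500\lambda$. The vector $w=(I-YY^\top)a_k$ therefore satisfies $\|w\|\le1$ and $\|w-a_k\|\le5\cdot10^{-6}$.

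*Step 2: a test vector.* Let $h$ be supported on block $k$ and solve $Sh=e_{k,\ell}$. Then $\|h\|\le1$. Put $\pi_v=\omega_vh_{k,v}$. Dividing row $v$ of the system by $\omega_v$ and summing rows gives
$$\ell(\pi_{v+1}-\pi_v)=\sum_{u\le v}\frac{\pi_u}{\omega_u^2}\quad(v<\ell),\qquad\sum_{u\le\ell}\frac{\pi_u}{\omega_u^2}=1.$$
All $\pi_v$ have the sign of $\pi_0$, so they are positive and increasing. Moreover, $\pi_{v+1}\le(1+2/\ell)\pi_v$ and $3\pi_\ell\ge1$. Hence $h\ge0$ and $h_{k,0}\ge1/(3e^2)>1/23$.

*Step 3: the gradient is large.* We have $\zeta_k\le0$ and $(\zeta_k)_{k,0}=-1$. Therefore
$$\begin{aligned}w^\top Eh&=\langle w,d_{k,\ell}\rangle+\langle w,a_k\rangle\,\zeta_k^\top h+w^\top D\Xi h\\&\le0.015-\frac{0.99}{23}+0.008<-\frac1{50}.\qquad∎\end{aligned}$$

### B.3 Proof of Lemma 3

*Choice of the frame.* Require $u_j$ to be orthogonal to the earlier $u_{j'}$. Require also that $\mathcal V_ju_j$ be orthogonal to all $a_k$, and to $\mathcal V_{j'}u_{j'}$ and $z_{j'}$ for $j'<j$. These are at most $4m\nu^2\le r/2$ linear conditions on $u_j$.

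For an orthonormal basis $(V_s)$ of $\mathcal V_j$, the matrix $\sum_sV_s^\top V_s$ has trace at most $\nu$. So some admissible unit vector $u_j$ has $\sum_s\|V_su_j\|^2\le2\nu/r=:\delta^2$. Consequently,
$$\|Vu_j\|\le\delta\|V\|\quad\text{for all }V\in\mathcal V_j.$$
Choose a unit vector $z_j$ orthogonal to all $a_k$, to $\mathcal V_{j'}u_{j'}$ for $j'\le j$, and to the earlier $z_{j'}$. This is possible because $n>3m\nu$.

As a function of $y\perp z_j$, formula (3) is inverse stereographic projection. It has unit norm and uniformly bounded first and second derivatives. Thus $\Phi$ is a frame, and its first two derivatives have operator norms at most $C\sqrt m\,\delta$ and $C\sqrt m\,\delta^2$. The hypothesis on $r$ makes $N\ell^2m\delta/\lambda$ as small an absolute constant as we need. For the fixed frame, take $\delta=0$.

(a) On $\mathcal B$ we have $\|Y\|\le\sqrt m$. The Hessian of $\langle\Phi S_i,Y\rangle$ thus has norm at most $CN\ell^2m\delta$. The Hessian of $\lambda^2\Psi(D)$ has norm at most $C(1+\sqrt m\delta)^2+Cm\delta^2$. Both are bounded by absolute constants. The gap bound follows from $D(X_0)=0$ and Lemma 1(b).

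(b) Differentiating (2) gives
$$\nabla f_i(X)=\mu\big(-\Phi S_i+\lambda\nabla\Psi(D)\big)U^\top+\mathcal E_i,$$
where $\mathcal E_i=-\mu\,\mathrm D\Phi(X)^*[YS_i+\lambda\nabla\Psi(D)]$ satisfies
$$\|\mathcal E_i\|\le C\mu N\ell^2m\delta\le\mu\lambda/200.$$
By (7), $\|\lambda\nabla\Psi\|_2\le401\lambda+2\|\Xi\|_2\le1/2$. Now apply Lemma 1(a).

(c) Put $A=\mu(-\Phi S+\lambda\nabla\Psi)$, so that $\|\nabla f-AU^\top\|\le\mu\lambda/200$. We have
$$(I-YY^\top)\big(AU^\top-XUA^\top X\big)U=(I-YY^\top)A=\mu\lambda(I-YY^\top)\nabla F(D).$$
Lemma 2 gives $\|\operatorname{grad}f\|\ge\mu\lambda/50-2\mu\lambda/200=\mu\lambda/100$. ∎

### B.4 Proof of Theorem 1

Set
$$\mu=\frac{L_0}{C_0},\qquad\ell=\Big\lfloor\sqrt{\Gamma/L_0}\Big\rfloor,\qquad\lambda=\frac{300\varepsilon}{\mu},\qquad K=\Big\lfloor\frac{\Delta}{2\mu\lambda^2}\Big\rfloor.$$
For small $c$, we have $\lambda\le10^{-8}$ and $K\ge1$, and the query budget $Q$ is at most $NK\ell/8$. Since $6\ell^2\mu\le\Gamma$, Lemma 3 yields both assumptions. It also yields $\|\operatorname{grad}f(X)\|\ge3\varepsilon$ whenever $d_m(X)=0$.

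In case (a), use the moving frame with $\nu=mR(Q+1)$; the requirement of Lemma 3 determines $r_0$. In case (b), use the fixed frame, which fits because $m\le\mathcal C\Delta/(N\varepsilon^2)$.

*Stages.* Define
$$f_i^{(p)}(X)=\mu\lambda^2F_i\big(d_1(X),\dots,d_p(X),0,\dots,0\big).$$
This function depends only on the maps $d_1,\dots,d_p$ and on the labels of edges before $p$.

A run starts at stage $1$. A query $(i,X)$ at stage $p<m$ *advances* the run to stage $p+1$ if $p$ is not an edge or if $i=\iota_p$. Each query is answered using $f_i^{(p')}$, where $p'$ is the stage after that query.

*Construction.* Start with $\mathcal V_1=\mathbb RX_0$. Suppose $d_1,\dots,d_p$ and the labels before $p$ are fixed. For each seed, the run is then determined up to its entry into stage $p$. Continue every run that enters this stage to its end, pretending that it never advances again. The actual run agrees with this continuation up to and including its next advancing query, or through its output if there is no such query.

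If $p$ is an edge, consider the event that a run enters stage $p$ and uses the index $\iota_p$ in the first $\lfloor N/4\rfloor$ queries of its continuation. By averaging over the $N$ labels, we can fix $\iota_p$ so that this event has probability at most $1/4$.

In case (a), let $\mathcal V_{p+1}$ be spanned by $\mathcal V_p$ and by all query and output points of these continuations, over all seeds. Its dimension is at most $\nu$. Then choose $d_{p+1}$ by Lemma 3.

*Consistency.* We claim that every point $X$ queried or output at stage $p$ has $d_j(X)=0$ for all $j>p$. In case (a), this holds because $X\in\mathcal V_j$.

In case (b), use induction. Suppose $X$ agrees with $X_0$ beyond column $p$. The returned gradient is $A-XA^\top X$, where $A$ vanishes beyond column $p'$. The columns of $A$ lie in the span of $d_1(X),\dots,d_p(X),a_1,\dots,a_K$, which is orthogonal to $Xe_j$ for $j>p$. So the returned gradient vanishes beyond column $p'$, and the next point agrees with $X_0$ there.

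By the claim, Lemma 1(c) and the chain rule, every answer equals the value and Riemannian gradient of $f_i^{(m)}$. This function coincides with $f_i$ on $\mathcal M$. All runs are therefore runs on one fixed instance.

*Counting.* Call an edge $p$ *fast* if the run leaves stage $p$ within its first $\lfloor N/4\rfloor$ queries there. The expected number of fast edges is at most $K\ell/4$. Crossing any other edge costs more than $N/4$ queries. Since $Q\le NK\ell/8$, a run reaching stage $m$ has more than $K\ell/2$ fast edges.

By Markov's inequality, this has probability at most $1/2$. Every other run outputs a point with $d_m=0$. ∎

### B.5 Proof of Theorem 2

In this proof, $C_*$ denotes constants depending only on $L,G,\Delta,\bar\eta$, and sums run over $t<T$. Put
$$a_t=\eta_t\|Q_t\|^2,\qquad b_t=\eta_t^2\|Q_t\|^2,\qquad s_t=\|M_t-\nabla f(X_t)\|^2.$$
Since $Q_t=(I+X_tX_t^\top)P_{X_t}M_t$, we have $\langle M_t,Q_t\rangle\ge\|Q_t\|^2/2$. As in [1], Lemma A.3 and Young's inequality give
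$$f(X_{t+1})-f(X_t)\le Gb_t-a_t/4+\bar\eta s_t.\tag{8}$$
An exact gradient step with stepsize $1/(4G)$ similarly shows that
$$\|\operatorname{grad}f\|^2\le16G\big(f-\min\nolimits_{\mathcal M}f\big).$$

Let $W=G+\bar\eta L^2$ and $I_t=\mathbf 1\{\eta_t>1/(8W)\}$. These indicators are nonincreasing, and $I_t$ is known before batch $t$ is drawn. The stepsize rule gives $\sum I_{t+1}b_t\le64\bar\eta^2W^2$. Lemma A.1, applied with and without the factor $I_t$, gives
$$\mathbb E\sum I_ts_t\le L^2\,\mathbb E\sum I_{t+1}b_t\le C_*,\qquad\mathbb E\sum s_t\le L^2\,\mathbb E\sum b_t.$$

At most one index $t^*<T$ has $I_{t^*}=1$ and $I_{t^*+1}=0$. Summing (8) up to that index gives
$$\begin{aligned}\|Q_{t^*}\|^2&\le2\|\operatorname{grad}f(X_{t^*})\|^2+8s_{t^*}\\&\le32G\Big(\Delta+G\sum I_{t+1}b_t+\bar\eta\sum I_ts_t\Big)+8\sum I_ts_t.\end{aligned}$$
Hence $\mathbb E\sum I_tb_t\le C_*$. Summing (8) over all $t<T$ now yields
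$$\tfrac14\mathbb E\sum a_t\le\Delta+W\,\mathbb E\sum b_t\le C_*+\tfrac18\mathbb E\sum a_t.$$
Thus both $\mathbb E\sum a_t$ and $\mathbb E\sum s_t$ are at most $C_*$.

Finally, $a_t\ge\eta_{t+1}^{-1}-\eta_t^{-1}$, so $\mathbb E(\sum\|Q_t\|^2)^{1/2}\le\mathbb E\eta_T^{-1}\le C_*$. Apply Cauchy–Schwarz to $\|\operatorname{grad}f(X_t)\|\le\|Q_t\|+2\sqrt{s_t}$. A uniformly chosen iterate succeeds by Markov's inequality, and $T$ iterations cost $O(N+\sqrt NT)$ queries. ∎

### B.6 Proof of Lemma 4

Let $X=X_t$, $Y\in\mathcal M$, $s=Y-X$ and $A_i=\nabla f_i(X)-B_i$. Then
$$g_i(Y)-g_i(X)=P_Y\big(\nabla f_i(Y)-\nabla f_i(X)\big)-s\operatorname{sym}(X^\top A_i)-Y\operatorname{sym}(s^\top A_i).$$
Therefore $\frac1N\sum_i\|g_i(Y)-g_i(X)\|^2\le\Lambda^2\|s\|^2$.

Also, $\nabla f(X)-g(X)=X\Sigma$, with $\Sigma$ symmetric and $\|\Sigma\|_2\le\sigma$. Since $\langle X\Sigma,s\rangle=-\frac12\langle\Sigma,s^\top s\rangle$, we get
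$$f(Y)\le f(X)+\langle g(X),s\rangle+\tfrac\Lambda2\|s\|^2.$$

Put $s_t=X_{t+1}-X_t$ and $e_t=M_t-g(X_t)$. Comparing $X_{t+1}$ with $X_t$ in (4) gives
$$f(X_{t+1})-f(X_t)\le\frac{\|e_t\|^2}{2\Lambda}-\Lambda\|s_t\|^2.$$
Lemma A.1 gives $\mathbb E\sum\|e_t\|^2\le\Lambda^2\mathbb E\sum\|s_t\|^2$, since additional refreshes only reset the error. This proves the first bound.

By optimality in (4), $M_t+4\Lambda s_t$ is normal at $X_{t+1}$. Since $P_Yg(Y)=P_Y\nabla f(Y)$,
$$\|\operatorname{grad}f(X_{t+1})\|\le2\big(\|e_t\|+5\Lambda\|s_t\|\big).$$
Minkowski's inequality proves the second bound. ∎

### B.7 Proof of Lemma 5

For $\|V\|\le1/2$, expand
$$\operatorname{Retr}_X(V)=(X+V)\sum_{k\ge0}\binom{-1/2}{k}(V^\top V)^k=X+V-\tfrac12XV^\top V+R_3(V).$$
The coefficients have modulus at most one, and $R_3$ collects the terms of degree at least three. The nuclear norm of a product is at most the Frobenius norms of any two factors times the spectral norms of the rest. Termwise differentiation therefore gives
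$$\|\mathrm D^2R_3(V)[Z,Z']\|_*\le C\|V\|\|Z\|\|Z'\|.$$
It also bounds the first two derivatives of $\operatorname{Retr}_X$ by absolute constants.

(a) Let $A=\nabla f(X)$. The quadratic $-\frac12\langle A,XV^\top V\rangle$ defines $\mathcal A$. The Hessian of $\langle A,R_3(V)\rangle$ has norm at most $CG\rho\le CL$. The function $f-\langle A,\cdot\rangle$ has an $L$-Lipschitz gradient that vanishes at $X$, so its pullback is $CL$-smooth.

(b) We have $\nabla\hat f_i(V)=\mathrm D\operatorname{Retr}_X(V)^*A_i$, with $A_i=\nabla f_i(\operatorname{Retr}_XV)$. This depends only on the tangent part of $A_i$, so it costs one tangent query.

When $V$ is replaced by $V'$, the change in $A_i$ contributes at most $CL\|V-V'\|$. The change in the derivative contributes the tangent projection of a series of matrix products. Each product contains one factor $V-V'$ and one factor $A_i$, possibly transposed, and its other factors do not depend on $i$. Its root-mean-square Frobenius norm is at most $H\|V-V'\|$ times the spectral norms of those other factors. The series sums to at most $CH\|V-V'\|$.

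(c) For small $c_1$, $\|\mathrm D\operatorname{Retr}_X(V)Z\|\ge\|Z\|/2$. This derivative maps between tangent spaces of equal dimension, so its adjoint has the same lower bound. Combine this with $\|\operatorname{grad}f\|\le2\|P\nabla f\|$. ∎

### B.8 Proof of Lemma 6

The function $\psi(V)=\hat f(V)+\frac\kappa2\|V-Z\|^2$ is $G_1$-smooth. We first show how to halve $\gamma=\|\nabla\psi(W_0)\|>0$ or find a bad pair.

Set $\eta=1/(2G_1)$, $q=\lceil160/(\kappa\eta)\rceil$ and $\Theta=8\gamma^2/\kappa$. Perform $q$ steps $W_{t+1}=W_t-\eta_tM_t$. Here $\eta_t\in[0,\eta]$ is maximal subject to the budget $\sum_{s\le t}\eta_s\|M_s\|^2\le\Theta$. The estimates $M_t$ are chosen as follows.

- If $\Gamma=G$, then $q=O(1)$, and we use $M_t=\nabla\psi(W_t)$.
- Otherwise, we use the SPIDER estimator of $\nabla\psi$, refreshed only at $t=0$, with $b=\lceil20q\eta^2C_1^2H^2\rceil$. Here $\kappa\ge H/\sqrt N\ge G/\sqrt N$, so $qb=O(q+H^2/\kappa^2)=O(N)$.

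In both cases the cost is $O(N)$. The budget gives $\sum\|W_{t+1}-W_t\|^2\le\eta\Theta$, so
$$\|W_t-W_0\|\le\sqrt{q\eta\Theta}\le36\gamma/\kappa.$$
Let $e_t=M_t-\nabla\psi(W_t)$. Lemma A.1 gives $\mathbb E[\eta\sum_{t<q}\|e_t\|^2]\le\Theta/20$. With probability at least $3/4$, this sum is at most $\Theta/5$. Work on that event.

*The budget is exhausted.* Smoothness gives
$$\psi(W_{t+1})\le\psi(W_t)-\tfrac14\eta_t\|M_t\|^2+\tfrac12\eta\|e_t\|^2.$$
Hence $\psi(W_q)\le\psi(W_0)-1.2\gamma^2/\kappa$. If $(W_0,W_q)$ were not bad, then $d=W_q-W_0$ would satisfy
$$\psi(W_q)-\psi(W_0)\ge-\gamma\|d\|+\tfrac\kappa4\|d\|^2\ge-\gamma^2/\kappa.$$
So the pair is bad.

*The budget is not exhausted.* Then every $\eta_t$ equals $\eta$, and
$$\frac1q\sum_{t<q}\|\nabla\psi(W_t)\|^2\le\frac{2.4\,\Theta}{\eta q}\le\frac{\gamma^2}8.$$
A uniformly chosen iterate has gradient norm at most $\gamma/2$ with probability at least $1/2$.

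Both outcomes can be checked with $O(N)$ queries. Repeating until one occurs costs $O(N)$ in expectation.

Starting from $Z$, perform $j=\lceil\log_2(1+2G_1/\kappa)\rceil=O(\log(2G/\Gamma))$ halvings. Stop early at a bad pair or a zero gradient. All points stay within $72\|\nabla\hat f(Z)\|/\kappa$ of $Z$. After $j$ halvings, the final point $V$ satisfies
$$2^j\|\nabla\psi(V)\|\le\|\nabla\psi(Z)\|\le\|\nabla\psi(V)\|+G_1\|V-Z\|,$$
which implies (6). ∎

### B.9 Proof of Theorem 3

If $H\le\sqrt NL$, apply Lemma 4 with $B_i=0$ and $\sigma=H$, and output a uniform iterate. The cost is $O(N+\sqrt NH\Delta\varepsilon^{-2})=O(\mathcal C\Delta\varepsilon^{-2})$.

Otherwise $\Gamma\ge L$, and we use the method of Section 3.4. Write $g_{k+1}=\nabla\hat f(V_{k+1})$ and $s_k=V_{k+1}-V_k$. Condition (6) implies
$$\langle g_{k+1},V_{k+1}-Z\rangle\le-\frac{\|g_{k+1}\|^2}{2\kappa},\qquad\|V_{k+1}-Z\|\le\frac{2\|g_{k+1}\|}\kappa.$$
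In particular, $\|s_k\|\le3\|v_k\|+2\|v_{k+1}\|$.

*All points lie in the ball.* Whenever (S2) starts, all velocities so far have norm at most $\beta$. Hence $\|Z\|\le6J\beta\le\varepsilon/L$ and $\|\nabla\hat f(Z)\|\le2G_1\varepsilon/L$. Since $G_1\le CG$, the ball in Lemma 6 lies within distance $CG\varepsilon/L^2\le\rho$ of the origin.

*Every move decreases $f$ by $\Omega(\varepsilon^2/L)$.* For (S1), this follows from $G_1$-smoothness.

For a bad pair with difference $d$, Lemma 5(a) gives $\langle d,\mathcal Ad\rangle<-2L_1\|d\|^2$. One of the points $\pm\rho d/\|d\|$ then decreases $\hat f$ by at least $L_1\rho^2/2\ge\varepsilon^2/L$.

If $(V_{k+1},V_k)$ is not bad, then
$$\begin{aligned}\hat f(V_{k+1})-\hat f(V_k)&\le\langle g_{k+1},s_k\rangle+\tfrac32L_1\|s_k\|^2\\&\le\tfrac\kappa2\big(\|v_k\|^2-\|v_{k+1}\|^2\big)+\tfrac32L_1\|s_k\|^2.\end{aligned}$$
Let $k\le J$ be the first index with $\|v_k\|>\beta$. All preceding steps have norm at most $5\|v_k\|$. Summing gives
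$$\hat f(V_k)-\hat f(0)\le\big(-\tfrac\kappa2+38JL_1\big)\|v_k\|^2\le-\tfrac\kappa4\beta^2=-\Omega(\varepsilon^2/L).$$

*The output is $\varepsilon$-critical.* In (S4), the points $V_1,\dots,V_J$ lie within $5J\beta$ of their mean $\bar V$. Their mean gradient is $-\kappa v_J/J$. The linear part $\mathcal A$ commutes with averaging, so
$$\|\nabla\hat f(\bar V)\|\le\kappa\beta/J+5JL_1\beta=\varepsilon/4.$$
Now apply Lemma 5(c).

There are $O(L\Delta\varepsilon^{-2})$ episodes, each of expected cost $O(NJ\log(2G/\Gamma))$. Here $G/\Gamma\le\sqrt N$, and $G/\Gamma=1$ when $H\ge\sqrt NG$. Stop at three times the bound on the expected total cost. The algorithm then succeeds and draws only a dimension-independent number of indices, so it is finite-seed. ∎

### B.10 Proof of Lemma 7

Since $V_\pm^\top X_\pm=0$, we have $V_\pm^\top\operatorname{grad}f_i(X_\pm)=V_\pm^\top\nabla f_i(X_\pm)$. The fraction in (5) therefore equals
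$$X^\top\frac{\nabla f_i(X_+)+\nabla f_i(X_-)}2-\cos\alpha\;V^\top\Upsilon(V),\qquad\Upsilon(V)=\frac{\nabla f_i(X_+)-\nabla f_i(X_-)}{2\sin\alpha}.$$
As $\|X_\pm-X\|\le\alpha\sqrt r=1$, it follows that
$$\|B_i-\nabla f_i(X)\|_2\le L+\|\Upsilon(V)\|_2.$$

Put $d=n-r>r$. If $d\le3$, then $\|\Upsilon\|\le L\sqrt r\le2L$.

Otherwise, realize $V$ as $r$ columns of a Haar element of $\mathrm{SO}(d)$ acting on the orthogonal complement of $X$. The map $\Upsilon$ is odd and $L$-Lipschitz, and $V$ has the same law as $-V$. So $\mathbb E\Upsilon=0$.

Take $1/4$-nets of the unit spheres of $\mathbb R^n$ and $\mathbb R^r$, containing at most $9^{n+r}\le9^{3d}$ pairs $(u,v)$. Then $\|\Upsilon\|_2\le2\max u^\top\Upsilon v$. Lemma A.2 gives
$$\mathbb P(\|\Upsilon\|_2>40L)\le9^{3d}e^{-400d/48}<1/4.\qquad∎$$

### B.11 Proof of Theorem 4

Repeat the probe $O(\log(1/\delta))$ times, and select a result within spectral distance $82L$ of more than half of the results. By Lemma 7 and Hoeffding's inequality, with probability at least $1-\delta$ such a result exists and has error at most $123L$.

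Run (4) with $\Lambda=249L$ for $T=\lceil CL\Delta\varepsilon^{-2}\rceil$ iterations, and take $\delta=1/(20NT)$. Start with the anchor $X_0$. Whenever an iterate $X_t$ with $t<T$ is farther than $1$ from the current anchor, make it the new anchor. At each anchor, compute all $N$ offsets by the repeated probe.

For the analysis, replace any failed offset by the exact gradient at its anchor. This changes the run with probability at most $1/20$. In the modified run, Lemma 4 applies with $\sigma=124L$. For large $C$, a uniform iterate is $\varepsilon$-critical with probability at least $9/10$.

The expected number of anchors is at most
$$1+\mathbb E\sum_{t<T}\|X_{t+1}-X_t\|\le1+\sqrt{2T\Delta/\Lambda}=O(1+\Delta/\varepsilon).$$
Each anchor costs $O(N\log(20NT))$ queries, and the recursion costs $O(N+\sqrt NT)$. Stop at ten times the bound on the expected total cost. The total failure probability is at most $1/20+1/10+1/10<1/3$. ∎
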